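\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Advc}{\mathrm{Adv}_{\mathrm c}}
\newcommand{\Advq}{\mathrm{Adv}_{\mathrm q}}
\newcommand{\al}{\boldsymbol\alpha}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\allowdisplaybreaks

\title{On the Semantic Security of Maurer's Protocol against Classical
and Quantum Storage: New Bounds and Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maurer's protocol derives an $m$-bit pad by adding secretly shifted windows
of $k$ public random blocks of $n$ bits. We bound the advantage of an
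adversary who stores $\gamma kn$ \emph{qubits} about the blocks and later
learns the key. Let $\rho(x)=1-2h^{-1}(1-x)$, where $h$ is the binary
entropy. For fixed $\gamma\in(0,1)$ and $m=o(n)$, the advantage is at most
$m(\rho(\gamma)+o(1))^k$, and the base $\rho(\gamma)$ cannot be lowered even
for classical storage. At $\gamma=0.45$, this replaces the exponent $1/6$,
stated for classical storage by Moltafet, Sadjadpour, and Rezki, with the
optimal exponent $0.4239\ldots$. For $m=\lfloor\mu n\rfloor$, large $n$, and
$k\le n$, the advantage still decays exponentially in $k$ if $\gamma+\mu<1$.
If $\gamma+\mu>1$ and $n$ is a large power of two, the protocol is broken.
For classical storage and $k,m=o(n)$, we show that the correct prefactor is
$\sqrt m$. Finally, we give parameters for which the protocol resists
classical storage and is broken by the same amount of quantum storage.

\emph{Index Terms--} Bounded storage model, information-theoretic secrecy,
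quantum side information, security exponent.
\end{abstract}

\section{Introduction}
Perfect secrecy against an unrestricted eavesdropper costs one key bit per
message bit, as in the one-time pad \cite{Shannon}. The bounded storage
model of Maurer \cite{Maurer} avoids this cost by limiting the
eavesdropper's memory. A long random string is broadcast, and a short key
tells Alice and Bob which of its bits to combine into a pad. The adversary
keeps what fits in his memory. The pad must remain secret even if he obtains
the key after the broadcast.

In Maurer's protocol, the string consists of $k$ blocks of $n$ bits, and the
pad is the XOR of one window of $m$ bits from each block. The analysis in
\cite{Maurer} covers adversaries who store bits of the string itself.
Arbitrary recording functions were first handled for other protocols
\cite{CM,ADR}. Dziembowski and Maurer \cite{DM02,DM04} then treated Maurer's
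protocol with blocks lengthened to $n+m-1$ bits. Their explicit instance has
error $m2^{-k/2}$ for a storage fraction of about $0.08$, and \cite{DM04}
also covers fractions close to one and imperfect strings. Lu \cite{Lu} and
Vadhan \cite{Vadhan} obtained shorter keys with different protocols.
Moltafet, Sadjadpour, and Rezki \cite{MSR} returned to the original protocol.
For $0.45kn$ stored bits and $m<n$, their main theorem states that the
advantage is below
\begin{equation}\label{eq:old}
m\,(2^{-k/6+1}+2^{-0.002kn+2}).
\end{equation}

Classical security does not imply security against quantum storage
\cite{GKKRW}. K\"onig and Terhal \cite{KT} showed that it does for one output
bit, with a square-root loss in the error. Their extension to several bits
from the same string uses a fresh key for each bit. Quantum security with
long outputs is known for other constructions \cite{KR,DV}, and extractors
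with seed length of optimal order at constant entropy rate appear in
\cite{CW}. The one-bit problem is related to random access codes. Nayak's
bound \cite{Nayak} limits the bias of one string bit to $\rho(\gamma)$ at
storage fraction $\gamma$. For the XOR of $k$ random bits, the bound of
Ben-Aroya, Regev, and de Wolf \cite{BRW} has base arbitrarily close to
$\sqrt{2\gamma\ln2}$, and \cite{DV} gives exponential decay for all
$\gamma<1$. We know of no earlier result that identifies the exponent of
Maurer's protocol or proves its quantum security for messages longer than
the key.

In this paper, we prove that the protocol is secure against quantum storage.
The base of our bound is optimal when $m=o(n)$. For the lengthened blocks of
\cite{DM02,DM04}, it is optimal for all $m,k\le n$ as $n\to\infty$. We also
find the largest message fraction that the original protocol supports for
all large $n$, which shows that \eqref{eq:old} fails for long messages. For
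classical storage and $k,m=o(n)$, we determine the dependence on $m$.

Like \cite{MSR}, we first prove bit security and then pass to semantic
security. We remove one block at a time and use its martingale structure, an
idea due to \cite{DM02,DM04}. Our entropy inequality is a variant of Nayak's
argument. Schatten norms were used for related problems in
\cite{BRW,Dupuis}. Two further steps give our bounds. First, we apply the
entropy inequality to a reweighted state, which produces a norm inequality
that can be iterated without degrading the base. Second, to handle long
messages, we decompose the state so that the adversary's knowledge of earlier
pad bits is paid for once, instead of once per block.

\subsection{Organization}
Section~\ref{sec:main} describes the protocol and states the theorems.
Section~\ref{sec:proof} proves the security bounds, and
Section~\ref{sec:attack} gives the attacks. Section~\ref{sec:concl}
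concludes. The lemmas are proved in the Appendix.

\subsection{Notation}
We write $\log$ for the binary logarithm and $\ln$ for the natural one. With
$h^{-1}$ taking values in $[0,1/2]$, let
\[
\rho(x)=1-2h^{-1}(1-x),\qquad 0\le x\le1 .
\]
For a matrix-valued function $A$ on a finite set, $\Tr A=\E\tr A$ is the
uniform average of its trace, and $\|A\|_p=(\Tr(A^*A)^{p/2})^{1/p}$. Matrix
inequalities are in the semidefinite order and hold at every point. For
$\xi\ge0$ and $\omega>0$, put
\[
D(\xi\|\omega)=\Tr\xi(\ln\xi-\ln\omega)-\Tr\xi+\Tr\omega .
\]
We use Klein's inequality $D\ge0$, H\"older's inequality, the
Golden--Thompson inequality $\tr e^{A+B}\le\tr e^Ae^B$ for Hermitian $A,B$,
and the operator monotonicity of $\ln t$ and of $t^s$ for $0\le s\le1$
\cite{Bhatia,Watrous}. We also use that the sandwiched R\'enyi divergence of
order $q>1$ dominates the relative entropy \cite{MDSFT}. That is, if
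$\Tr\xi=\Tr\omega=1$ and $1/p+1/q=1$, then
\begin{equation}\label{eq:renyi}
D(\xi\|\omega)\le p\ln\|\omega^{-1/(2p)}\xi\,\omega^{-1/(2p)}\|_q .
\end{equation}

\section{The Protocol and Main Results}\label{sec:main}
Throughout, $n\ge2$, $k\ge1$, and $1\le m\le n$. The public string
$\al=(\al^{(1)},\ldots,\al^{(k)})$ is uniform unless stated otherwise. The
key $\mathbf Z=(Z_1,\ldots,Z_k)$ is uniform on $\{0,\ldots,n-1\}^k$ and is
independent of the string and of the adversary's memory.

\subsection{The Protocol}
Alice encrypts $\mathbf M\in\{0,1\}^m$ as
$\mathbf C=\mathbf M\oplus\mathbf X$, where
\[
X_i=\bigoplus_{j=1}^k\al^{(j)}[Z_j+i-1],\qquad 1\le i\le m .
\]
Positions in a block are numbered from zero. We treat two versions together,
and assign an \emph{effective block length} $\ell$ to each.
\begin{itemize}
\item In the \emph{cyclic} version \cite{Maurer,MSR}, blocks have $n$ bits,
positions are taken modulo $n$, and $\ell=n-m+1$.
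\item In the \emph{padded} version \cite{DM02,DM04}, blocks have $n+m-1$
bits, and $\ell=n$.
\end{itemize}
Statements apply to both versions unless one is named.

\subsubsection{Attack Model}
The adversary has storage $\beta\ge0$ and chooses two messages
$\mathbf M^0,\mathbf M^1$ in advance.
\begin{itemize}
\item \textbf{Phase I}: He sees $\al$ and prepares an arbitrary density
matrix $\sigma(\al)$ of dimension $d\le2^\beta$.
\item \textbf{Phase II}: He receives $\mathbf Z$ and $\mathbf C$, performs an
arbitrary measurement on his state, and outputs a bit.
\end{itemize}
His advantage is
$|\Pr(\text{output }1\mid\mathbf M^1)-\Pr(\text{output }1\mid\mathbf M^0)|$.
Let $\Advq$ be its supremum. Let $\Advc\le\Advq$ be the supremum over
classical adversaries, who store a variable $\zeta$ with at most $2^\beta$
values. This is the quantity considered in \eqref{eq:old}. Random coins
shared by the two phases do not help, since their best value can be fixed.

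\subsection{Main Results}
Our first bound has no unspecified constants.

\begin{theorem}\label{th:finite}
If $x=(\beta/k+m+\log n)/\ell<1$, then
\[
\Advq\le m\,\rho(x)^k .
\]
The same bound holds for a nonuniform string and a memory $E$ of any finite
dimension, provided that $H_{\min}(\al|E)\ge|\al|-\beta$, where $|\al|$ is
the length of the string.
\end{theorem}

The next theorem removes the term $m$ from the numerator of $x$. This matters
when $m$ is proportional to $n$.

\begin{theorem}\label{th:long}
For all $x,\varepsilon\in(0,1)$ there are $C$ and $n_0$ such that, if
$n\ge n_0$, $k\le n$, $\ell\ge\varepsilon n$, and $\beta\le xk\ell$, then
\[
\Advq\le Cm\,(\rho(x)+\varepsilon)^k .
\]
\end{theorem}

For classical storage, we also determine the dependence on $m$.

\begin{theorem}\label{th:classical}
For all $\gamma\in(0,1)$ and $\varepsilon\in(0,\rho(\gamma))$ there is
$\eta>0$ such that, if $\beta=\gamma kn$ and $k,m\le\eta n$, then
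\[
\tfrac14\min\{1,\sqrt m\,(\rho(\gamma)-\varepsilon)^k\}
\le\Advc\le2\sqrt m\,(\rho(\gamma)+\varepsilon)^k .
\]
\end{theorem}

The last theorem limits further improvement.

\begin{theorem}\label{th:attack}
\leavevmode
\begin{enumerate}
\item[(a)] Consider the padded version, or the cyclic version with
$\ell\mid n$. Let $x\in(0,1)$ and $\varepsilon\in(0,\rho(x))$. If
$\beta\ge xk\ell$ and $\ell$ is large in terms of $x$ and $\varepsilon$, then
$\Advc\ge(\rho(x)-\varepsilon)^k$.
\item[(b)] In the cyclic version, if $n$ is a power of two and
$\beta\ge k\ell$, then $\Advc=1$.
\item[(c)] In the cyclic version, let $m=\lceil0.57^{-k}\rceil$, $n=m^2$, and
$\beta=0.45kn$. As $k\to\infty$ through even integers, $\Advc\to0$ and
$\Advq\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorems \ref{th:finite}--\ref{th:attack}]
See Sections~\ref{sec:proof} and \ref{sec:attack}.
\end{proof}

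\begin{remark}
We have $\rho(0.45)=0.7453\ldots=2^{-0.4239\ldots}$. The example in
\cite{MSR} takes $n=2^{45}$, $m=2^{25}$, $k=300$, and $\beta=0.45kn$, and
reports the bound $2^{-23}$. Here $x<0.450002$ and $\rho(x)<0.7455$, so
Theorem~\ref{th:finite} gives $2^{-102}$, even against qubits. Already
$k=114$ gives $2^{-23}$.
\end{remark}

\begin{remark}
Consider the cyclic version with $\beta=\gamma kn$, $m=\lfloor\mu n\rfloor$,
and $k\le n$, where $\gamma,\mu\in(0,1)$ are fixed. If $\gamma+\mu<1$,
Theorem~\ref{th:long} gives any base above $\rho(\gamma/(1-\mu))$ for large
$n$. If $\gamma+\mu>1$, Theorem~\ref{th:attack}(b) breaks the protocol at all
large powers of two.

In particular, \eqref{eq:old} is false when $0.55n+1\le m<n$, $n$ is a power
of two, and $k$ is large. The counting argument in \cite{MSR} holds the other
pad bits fixed, although they depend on the string and the key. We use no
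result of that paper. At $\gamma=0.45$, our base is below $2^{-1/6}$ for all
$\mu\le0.35$. No such base is possible for large even $n$ and $m=n/2+1$, by
Theorem~\ref{th:attack}(a) and $\rho(0.9)>0.97$.
\end{remark}

\section{Proof of Security}\label{sec:proof}
We first consider an adversary who receives $\mathbf Z$ and
$\mathbf X_{<i}=(X_1,\ldots,X_{i-1})$ in Phase II and tries to predict $X_i$.
His measurement is described by Hermitian matrices $G(\mathbf z,w)$ with
$-I\le G\le I$, where $w\in\{0,1\}^{i-1}$. His bias is
\[
b_i=\bigl|\E\,(-1)^{X_i}\tr\sigma(\al)G(\mathbf Z,\mathbf X_{<i})\bigr| .
\]

\begin{proposition}[Bit security]\label{prop:bit}
Let $1\le i\le m$.
\begin{enumerate}
\item[(a)] Under the assumptions of Theorem~\ref{th:finite},
$b_i\le\rho(x)^k$.
\item[(b)] Under the assumptions of Theorem~\ref{th:long},
$b_i\le C(\rho(x)+\varepsilon)^k$.
\item[(c)] Under the assumptions of Theorem~\ref{th:classical}, every
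classical adversary satisfies
\[
\E\Bigl[\bigl(\E[(-1)^{X_i}\mid\zeta,\mathbf Z,\mathbf X_{<i}]\bigr)^2\Bigr]
\le2(\rho(\gamma)+\varepsilon)^{2k}.
\]
\end{enumerate}
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:bit}}
Fix $i$. For a block $a$ and a shift $0\le z<n$, let
\[
\chi_z(a)=(-1)^{a[z+i-1]},\qquad W_z(a)=(a[z],\ldots,a[z+i-2]).
\]
We average over the key one coordinate at a time. Put $F_0=G$ and, writing
$a=\al^{(j)}$,
\begin{equation}\label{eq:rec}
F_j(\al^{\le j},w)=\frac1n\sum_z\chi_z(a)\,
F_{j-1,z}\bigl(\al^{<j},w\oplus W_z(a)\bigr).
\end{equation}
Here $F_j$ also depends on the shifts $z_{j+1},\ldots,z_k$, which we suppress,
and $F_{j-1,z}$ denotes $F_{j-1}$ with $z_j=z$. Unrolling the recursion gives
\begin{equation}\label{eq:end}
F_k(\al,0)=\E_{\mathbf Z}(-1)^{X_i}G(\mathbf Z,\mathbf X_{<i}),
\qquad b_i=|\Tr\sigma F_k(\cdot,0)| .
\end{equation}

\begin{definition}\label{def:const}
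For a given $x\in(0,1)$, put
\[
\rho=\rho(x),\quad\theta=\operatorname{artanh}\rho,\quad p=\rho\theta\ell,
\quad c=\rho\,2^{-x\ell/p},\quad
g(t)=\frac{\ln\cosh\theta+t/\ell}{\theta}.
\]
\end{definition}

Note that $c$ depends only on $x$. The definition of $\rho$ gives
\[
x\ln2=\rho\theta-\ln\cosh\theta=\sum_{s\ge1}\frac{\rho^{2s}}{2s(2s-1)}
\le\frac{\rho\theta}2 .
\]
Hence $p\ge2x\ell\ln2$ and, for every real $t$,
\begin{equation}\label{eq:tangent}
g(t)=\rho\Bigl(1+\frac{t-x\ell\ln2}p\Bigr)\le c\,e^{t/p}.
\end{equation}

\begin{definition}
Let $y$ range over a finite set. A family of Hermitian matrices $K_z(a,y)$,
$0\le z<n$, is \emph{predictable} if each $K_z$ depends on the block $a$ only
through $W_z(a)$.
\end{definition}

All three parts of the proposition rest on the following inequality.

\begin{lemma}\label{lem:entropy}
If $(K_z)$ is predictable, $\xi(a,y)\ge0$, and $\omega(y)>0$, then
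\[
\frac1n\sum_z\Tr\xi\,(\chi_zK_z-\ln\cosh K_z)\le\frac{D(\xi\|\omega)}\ell .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:entropy}.\end{proof}

\subsubsection{Part (a)}
We convert Lemma~\ref{lem:entropy} into a norm inequality.

\begin{lemma}\label{lem:norm}
If $p>1$, $(v_z)$ is predictable, and $-V(y)\le v_z(a,y)\le V(y)$, then
\[
\Bigl\|\frac1n\sum_z\chi_zv_z\Bigr\|_p\le2^{1/p}c\,\|V\|_p .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:norm}.\end{proof}

For a nonuniform string, multiply $\sigma(\al)$ by $2^{|\al|}\Pr(\al)$, so that
$\Tr\sigma=1$ and \eqref{eq:end} remains valid. By definition, the
min-entropy assumption says that $\sigma(\al)\le2^\beta\sigma_*$ for some
density matrix $\sigma_*$. For a uniform string and $d\le2^\beta$, this holds
with $\sigma_*=I/d$. We restrict all matrices to the support of $\sigma_*$.

Take $x$ as in Theorem~\ref{th:finite}. Since $x\ell\ge2$, we have $p>2$, and
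$q=p/(p-1)<2$. Define
\[
\hat F_j=\sigma_*^{1/(2p)}F_j\sigma_*^{1/(2p)},\qquad
\hat\sigma=\sigma_*^{-1/(2p)}\sigma\,\sigma_*^{-1/(2p)}
\le2^\beta\sigma_*^{1/q}.
\]
Operator monotonicity gives
$\Tr\hat\sigma^q\le2^{\beta(q-1)}\Tr\hat\sigma\sigma_*^{1/p}=2^{\beta(q-1)}$.
Thus $\|\hat\sigma\|_q\le2^{\beta/p}$.

Let $N_j$ be the maximum of $\|\hat F_j(\cdot,w)\|_p$ over $w$ and the
suppressed shifts. By H\"older's inequality, $N_0\le1$. For $j\ge1$, fix $w$
and the shifts $z_{j+1},\ldots,z_k$, and set
\[
V(\al^{<j})=\Bigl(\sum_{z,w'}|\hat F_{j-1,z}(\al^{<j},w')|^p\Bigr)^{1/p}.
\]
Then $\|V\|_p^p\le n2^{m-1}N_{j-1}^p$, and operator monotonicity gives
$\pm\hat F_{j-1,z}(\cdot,w')\le V$ for all $z,w'$. The matrices $\hat F_j$
satisfy \eqref{eq:rec}, so Lemma~\ref{lem:norm} with $y=\al^{<j}$ yields
$N_j\le c(n2^m)^{1/p}N_{j-1}$. Therefore
\[
b_i\le\|\hat\sigma\|_qN_k
\le\rho^k\,2^{(\beta+km+k\log n-kx\ell)/p}=\rho^k .
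\]

\subsubsection{Part (b)}
The sum over $w'$ above costs $m$ bits in every block. We avoid this by
treating $w$ as a uniform variable and tracking how concentrated the state is
in $w$. Let
\[
\sigma_j=\E[\sigma(\al)\mid\al^{\le j}]+I/d .
\]
These matrices are positive definite, do not depend on $w$, and have trace
$2$. Averaging $\sigma_j$ over $\al^{(j)}$ gives $\sigma_{j-1}$.

\begin{definition}
A \emph{pair at level $j$} consists of two matrix-valued functions $A,B$ of
$(\al^{\le j},w)$, with $d$ rows and the same finite number of columns. For
$s,t>0$, it is \emph{$(s,t)$-dominated} if $AA^*\le s\sigma_j$ and
$BB^*\le t\sigma_j$. Its \emph{weight} is
$\cE(A,B)=\Tr(A^*A+B^*B)^{1+1/p}$.
\end{definition}

We need two facts about individual matrices.

\begin{lemma}\label{lem:split}
For every matrix $A$, every $\omega>0$, and every integer $L\ge2$, there are a
decomposition $A=A^\flat+A^\sharp$ and an orthogonal projector $P$ such that
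\[
A^\flat A^{\flat*}\le2^{-L}\omega,\qquad
\|A^\sharp-PA\|_2\le\sqrt{2/L}\,\|A\|_2,\qquad
4^{-L}\tr P\omega\le\|A\|_2^2/L .
\]
In particular, $\|A^\flat\|_2$ and $\|A^\sharp\|_2$ are at most $2\|A\|_2$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:split}.\end{proof}

\begin{lemma}\label{lem:factor}
For matrices $A,B$ of equal size, there are $A',B'$ with $A'B'^*=AB^*$,
$A'A'^*\le nAA^*$, $B'B'^*\le nBB^*$, and
\[
\|A'\|_2^2+\|B'\|_2^2\le2\|AB^*\|_1+(\|A\|_2^2+\|B\|_2^2)/n .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:factor}.\end{proof}

With their help, we replace a pair by three pairs at the level below. In the
first, the weight shrinks by about $c$. In the other two, a domination
constant shrinks by about $2^{-L}$.

\begin{lemma}\label{lem:step}
Let $p\ge1$ and let $L\ge2$ be an integer. Let $(A,B)$ be an $(s,t)$-dominated
pair at level $j\ge1$ with $A^*A+B^*B\le uI$, where $u>0$. Put
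\[
\cM=(16nu)^{1/p}\Tr(A^*A+B^*B),\qquad c'=c\,4^{L/p}+5/\sqrt L+4/n .
\]
There are pairs $(A_{z,r},B_{z,r})$ at level $j-1$, for $0\le z<n$ and
$r=0,1,2$, such that
\[
\Tr F_jAB^*=\frac1n\sum_z\sum_{r=0}^2\Tr F_{j-1,z}A_{z,r}B_{z,r}^*
\]
and the following hold.
\begin{itemize}
\item The pairs with $r=0$ are $(8ns,8nt)$-dominated. Their weights average,
over $z$, to at most $c'\cM$.
\item The pairs with $r=1$ are $(2^{1-L}s,2t)$-dominated, and those with $r=2$
are $(8s,2^{1-L}t)$-dominated. Each has weight at most $4\cM$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{app:step}.\end{proof}

Fix $x$ and $\varepsilon$ as in Theorem~\ref{th:long}. Choose $\eta>0$ with
$4^\eta\le1+\varepsilon/3$, and then $\Gamma>0$ with
$8\cdot2^{-\eta\Gamma}\le c\varepsilon/3$. Put
\[
L=\lceil\eta p\rceil,\qquad\delta=\frac\Gamma p,\qquad
\nu=\frac{1-2\delta}{1+1/p},\qquad\kappa=(1+\varepsilon)c .
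\]
Since $p\ge\rho\theta\varepsilon n$, both $\delta$ and $1-\nu$ are $O(1/n)$.
The constants in this part, including those in $o(1)$ terms, depend only on
$x$ and $\varepsilon$. We claim that, for large $n$, every $(s,t)$-dominated
pair at any level $j$ satisfies
\begin{equation}\label{eq:ind}
|\Tr F_jAB^*|\le\kappa^j(st)^\delta\bigl((2d)^{1/p}\cE(A,B)\bigr)^\nu
\end{equation}
for all values of the suppressed shifts.

For $j=0$, the left side is at most $\|A\|_2\|B\|_2$. Domination bounds this
product by $2\sqrt{st}$. Since $A^*A+B^*B$ has rank at most $2d$, the product
is also at most
\[
\tfrac12\Tr(A^*A+B^*B)\le\tfrac12\bigl((2d)^{1/p}\cE(A,B)\bigr)^{1/(1+1/p)} .
\]
The geometric mean of these two bounds, with weights $2\delta$ and
$1-2\delta$, gives \eqref{eq:ind} once $\delta\le1/4$.

Now let $j\ge1$. Let $u_0$ be the largest eigenvalue of $A^*A+B^*B$ over all
points. We may assume $u_0>0$. Put $R=n^3$ and $u_e=2^{-e}u_0$. At each point,
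let $\Pi_e$ be the spectral projector of $A^*A+B^*B$ for $(u_{e+1},u_e]$ when
$0\le e<R-1$, and for $[0,u_{R-1}]$ when $e=R-1$. Then
$AB^*=\sum_e(A\Pi_e)(B\Pi_e)^*$. Each pair $(A\Pi_e,B\Pi_e)$ satisfies the
assumptions of Lemma~\ref{lem:step} with $u=u_e$. The corresponding numbers
$\cM_e$ obey
\begin{equation}\label{eq:mass}
\sum_e\cM_e\stackrel{(a)}\le
(16n)^{1/p}\bigl(2^{1/p}\cE(A,B)+2d\,u_{R-1}^{1+1/p}\bigr)
\stackrel{(b)}\le(1+o(1))\,\cE(A,B).
\end{equation}
In $(a)$, we use that $u_e$ is at most twice any eigenvalue in its interval
when $e<R-1$. In $(b)$, we use $k\le n$: it gives $d\le2^{n^2}$, and there are
at most $2^{3n^2}$ points, so $\cE(A,B)\ge2^{-3n^2}u_0^{1+1/p}$.

Apply Lemma~\ref{lem:step} to every piece, then the induction hypothesis, and
then Jensen's inequality to the average over $z$. This gives
\[
|\Tr F_jAB^*|\le\kappa^{j-1}(st)^\delta(2d)^{\nu/p}
\Bigl[(8n)^{2\delta}(c')^\nu+2\cdot2^{(4-L)\delta}4^\nu\Bigr]\sum_e\cM_e^\nu .
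\]
The bracket is at most
$c4^\eta+8\cdot2^{-\eta\Gamma}+o(1)\le(1+2\varepsilon/3)c+o(1)$. By concavity
and \eqref{eq:mass},
\[
\sum_e\cM_e^\nu\le R^{1-\nu}\Bigl(\sum_e\cM_e\Bigr)^\nu
\le(1+o(1))\,\cE(A,B)^\nu .
\]
This proves \eqref{eq:ind} for large $n$.

Finally, take $j=k$ and $A=B=(2^{i-1}\mathbf 1[w=0]\,\sigma(\al))^{1/2}$. This
pair is $(2^m,2^m)$-dominated and has weight at most $2^{1+m/p}$. By
\eqref{eq:end} and \eqref{eq:ind},
\[
b_i\le\kappa^k\,2^{2m\delta+1+(\beta+m+1)/p}\le C(1+\varepsilon)^k\rho^k
\le C(\rho+\varepsilon)^k,
\]
because $c^k2^{\beta/p}\le\rho^k$ and $m/p\le1/(\rho\theta\varepsilon)$.

\subsubsection{Part (c)}
For scalars, Lemma~\ref{lem:norm} has a self-normalized form.

\begin{lemma}\label{lem:self}
Let $p>1$ and $J=\lceil2n\ln(2/\rho^k)\rceil$. Let $v_z(a)$ be real and
predictable, and let $H(a)\in[\rho^{2k},2]$ satisfy
$\frac1n\sum_zv_z^2\le H$. Then
\[
\E_a\Bigl|\frac1{n\sqrt H}\sum_z\chi_zv_z\Bigr|^p\le2J\,(1+1/n)^pc^p .
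\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:self}.\end{proof}

Fix $x\in(\gamma,1)$ with $\rho=\rho(x)<\rho(\gamma)+\varepsilon/2$. Since
$n\ge1/\eta$, a small enough $\eta$ ensures that $p\ge2$, that
$x\ell\ge\beta/k+m+\log n$, and that
\[
r:=\bigl((1+1/n)J^{1/p}\rho\bigr)^k\le(\rho(\gamma)+\varepsilon)^k .
\]
For each value of $\zeta$, let $G(\mathbf z,w)$ be the conditional expectation
in part (c), taken to be zero on events of probability zero. Define $F_j$ by
\eqref{eq:rec}. Define $H_j$ by the same recursion without the signs
$\chi_z$, starting from $H_0=G^2+\rho^{2k}$. Then $H_j\in[\rho^{2k},2]$. Put
$Y_j=|F_j|/\sqrt{H_j}$, so that $Y_0\le1$.

Fix $\al^{<j}$, $w$, and the shifts $z_{j+1},\ldots,z_k$. Let
$V=\max_{z,w'}Y_{j-1,z}(\al^{<j},w')$. If $V>0$, apply Lemma~\ref{lem:self}
with $H=H_j$ and $v_z=F_{j-1,z}(\al^{<j},w\oplus W_z(a))/V$. This gives
\[
\E_aY_j^p\le2J(1+1/n)^pc^pV^p ,
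\]
which is also true if $V=0$. Bound $V^p$ by the sum over $z$ and $w'$, average
over $\al^{<j}$, and iterate as in part (a). For each fixed $\zeta$ and a
uniform string, we obtain
\[
\E_{\al}Y_k(\al,0)^p\le\bigl(Jn2^m(1+1/n)^pc^p\bigr)^k\le2^{-\beta}r^p .
\]
Since $\Pr(\al,\zeta)\le\Pr(\al)$ and $\zeta$ has at most $2^\beta$ values,
$\E Y_k^p\le r^p$ under the joint law of $(\al,\zeta)$, at $w=0$.

Let $Q$ be the left side of part (c). Under the joint law, \eqref{eq:end}
gives $\E F_k=Q$, and likewise $\E H_k=Q+\rho^{2k}\le Q+r^2$. By the
Cauchy--Schwarz inequality,
\[
Q^2\le\E Y_k^2\;\E H_k\le r^2(Q+r^2).
\]
Hence $Q\le2r^2$. This completes the proof of Proposition~\ref{prop:bit}.

\subsection{Proof of the Upper Bounds in
Theorems~\ref{th:finite}--\ref{th:classical}}
Let $0\le\Lambda(\mathbf z,\cdot)\le I$ be the measurement operator for output
$1$, as a function of the ciphertext. For $v\in\{0,1\}^m$, put
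\[
T(\mathbf z,v)=\Lambda(\mathbf z,\mathbf M^1\oplus v)
-\Lambda(\mathbf z,\mathbf M^0\oplus v).
\]
The advantage is $|\E\tr\sigma(\al)T(\mathbf Z,\mathbf X)|$. Let $T_i$ be the
uniform average of $T$ over $v_{i+1},\ldots,v_m$. Then $T_0=0$, $T_m=T$, and
\[
T_i-T_{i-1}=(-1)^{v_i}G_i(\mathbf z,v_{<i}),\qquad
G_i=\tfrac12\bigl(T_i|_{v_i=0}-T_i|_{v_i=1}\bigr).
\]
As $-I\le G_i\le I$, the advantage is at most a sum of $m$ biases. Parts (a)
and (b) of Proposition~\ref{prop:bit} give Theorems~\ref{th:finite} and
\ref{th:long}.

For Theorem~\ref{th:classical}, let $\mathbf U$ be an independent uniform pad.
A bit of bias $b$ has relative entropy at most $b^2$ from a uniform bit, in
natural units. By the chain rule and part (c), the relative entropy of
$(\zeta,\mathbf Z,\mathbf X)$ from $(\zeta,\mathbf Z,\mathbf U)$ is at most
$2m(\rho(\gamma)+\varepsilon)^{2k}$. Pinsker's inequality bounds their
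statistical distance by $\sqrt m(\rho(\gamma)+\varepsilon)^k$. The advantage
is at most twice this distance.

\section{Proof of the Lower Bounds}\label{sec:attack}
The first two attacks store a lossy description of each block. This is the
idea behind the covering-code constructions of random access codes in
\cite{ANTV} and, for parities, in \cite{DoM}. A random bit $e$ has
\emph{bias} $b$ if $\E(-1)^e=b$.

\begin{lemma}\label{lem:lossy}
Let $x\in(0,1)$ and $0<b<\rho(x)$. There is $c_0>0$ such that the following
holds for large $N$. Using coins shared by the two phases, one can store at
most $xN$ bits about any $y\in\{0,1\}^N$ and later produce $\hat y$ such that
$y\oplus\hat y$ is within statistical distance $e^{-c_0N}$ of $N$ independent
bits of bias $b$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:lossy}.\end{proof}

\subsection{Proof of the Lower Bound in Theorem~\ref{th:classical}}
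Put $b=\rho(\gamma)-\varepsilon$ and choose $x<\gamma$ with $\rho(x)>b$. Apply
Lemma~\ref{lem:lossy} independently to every block. For small $\eta$, the
storage is at most $xk(n+m)\le\beta$. From the reconstructed blocks, the
adversary computes a pad $\hat{\mathbf X}$. Up to statistical distance
$ke^{-c_0n}$, the bits of $\mathbf X\oplus\hat{\mathbf X}$ are independent
with bias $b^k$.

Take the messages $0^m$ and $1^m$. Let $2s+1$ be the largest odd integer not
exceeding $m$, and output the majority of the first $2s+1$ bits of
$\mathbf C\oplus\hat{\mathbf X}$. For independent errors of bias $t$, the
advantage $f(t)$ is increasing, with $f(0)=0$. For $0\le t<1/\sqrt m$,
\[
f'(t)=(2s+1)\binom{2s}s4^{-s}(1-t^2)^s
\ge\sqrt{\frac{2s+1}{2e}}\ge0.3\sqrt m .
\]
Here we used $\binom{2s}s4^{-s}\ge(4s+2)^{-1/2}$, $(1-t^2)^s\ge e^{-1/2}$, and
$2s+1\ge m/2$. Hence
\[
\Advc\ge0.3\min\{1,\sqrt m\,b^k\}-2ke^{-c_0n}.
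\]
For small $\eta$ and $k\le\eta n$, the last term is at most $0.05b^k$, and the
bound follows.

\subsection{Proof of Theorem~\ref{th:attack}}
In parts (a) and (b), the two messages differ only in their first bit.

\emph{(a)} In the padded version, let $y^{(j)}$ be the first $\ell=n$ bits of
block $j$. Then $X_1=\bigoplus_jy^{(j)}[Z_j]$. In the cyclic version, let
$y^{(j)}[t]$, for $0\le t<\ell$, be the XOR of the bits of block $j$ at
positions congruent to $t$ modulo $\ell$. Then
\[
X_1\oplus X_{1+\ell}\oplus\cdots\oplus X_m=\bigoplus_jy^{(j)}[Z_j\bmod\ell].
\]
Apply Lemma~\ref{lem:lossy} independently to each $y^{(j)}$, with
$b=\rho(x)-\varepsilon/2$. The $k$ errors in the relevant parity are
independent, and each has bias at least
$b-2e^{-c_0\ell}\ge\rho(x)-\varepsilon$. The advantage equals the product of
these biases.

\emph{(b)} Over $\mathbb F_2$, the polynomial
$(1+T)^{m-1}=\sum_{i=1}^mu_iT^{i-1}$ divides $T^n-1=(1+T)^n$. Its cyclic
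shifts therefore span a subspace of $\mathbb F_2^n$ of dimension
$n-m+1=\ell$. The adversary stores the inner products of every block with a
basis of this subspace, which takes $k\ell$ bits. Given $\mathbf Z$, he
computes $\bigoplus_iu_iX_i$. Since $u_1=1$, he identifies the message.

\emph{(c)} We have $\rho(0.45)<0.75$ and $0.75^2<0.57$, so
Theorem~\ref{th:classical} gives $\Advc\to0$. The quantum attack combines the
parity measurement of Bennett, Mor, and Smolin \cite{BMS} with Schumacher
compression \cite{Schumacher}. Let $t=0.093$, and encode each bit $e$ of the
string as
\[
\sqrt{1-t}\,|0\rangle+(-1)^e\sqrt t\,|1\rangle .
\]
Project the product state onto the strings of Hamming weight at most
$0.094kn$, and normalize it. This subspace has dimension at most
$2^{h(0.094)kn}\le2^{0.45kn}$. By the law of large numbers, the projection
changes the state by $o(1)$ in trace distance, uniformly in $\al$. It is
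therefore enough to analyze the product state.

Given $\mathbf Z$, test for each $i$ whether the $k$ qubits that determine
$X_i$ have total weight $k/2$. These groups of qubits are disjoint, so the
tests succeed independently, each with probability
\[
\pi=\binom k{k/2}(t(1-t))^{k/2}\ge\frac{0.58^k}{k+1}.
\]
If the encoded bits are $e\in\{0,1\}^k$, the state after a successful test is
proportional to $\sum_{|v|=k/2}(-1)^{e\cdot v}|v\rangle$. It is an eigenvector
of the operator that flips all $k$ qubits, with eigenvalue $(-1)^{X_i}$.
Measuring this operator reveals $X_i$, which distinguishes the messages $0^m$
and $1^m$. Thus $\Advq\ge1-(1-\pi)^m-o(1)$, and $m\pi\to\infty$.

\section{Conclusions}\label{sec:concl}
For $m=o(n)$, Maurer's protocol is secure against quantum storage with base
$\rho(\gamma)$, and a classical attack attains this base. The two kinds of
storage nevertheless differ in how their advantage grows with the message
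length. For $k\le n$, the cyclic version is secure when the storage and
message fractions sum to less than one, and this threshold is sharp when $n$
ranges over powers of two.

Two questions remain open. We have not determined the exact base of the
cyclic version when $m$ is proportional to $n$ and $\ell\nmid n$. Nor have we
determined the exact dependence of the quantum advantage on $m$.

\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}
By continuity, assume $\xi>0$. Reveal the bits of $a$ in some order, and let
$\xi_t$ be the average of $\xi$ over the bits that are still hidden after $t$
steps. Since $\Tr\xi\ln\xi_t=\Tr\xi_t\ln\xi_t$, we have
\begin{equation}\label{eq:chain}
D(\xi\|\omega)=D(\xi_0\|\omega)+\sum_{t\ge1}D(\xi_t\|\xi_{t-1}),
\end{equation}
and all terms are nonnegative.

Suppose that step $t$ reveals $a[z+i-1]$ and that $W_z(a)$ is already known.
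Put $H=\chi_zK_z-\ln\cosh K_z$, so that $e^H=I+\chi_z\tanh K_z$. The sign
$\chi_z$ is independent of $K_z$ and $\xi_{t-1}$. The Golden--Thompson
inequality thus gives
\[
\Tr e^{\ln\xi_{t-1}+H}\le\Tr\xi_{t-1}e^H=\Tr\xi_{t-1}.
\]
Expanding $D(\xi_t\|e^{\ln\xi_{t-1}+H})\ge0$, we obtain
$\Tr\xi H=\Tr\xi_tH\le D(\xi_t\|\xi_{t-1})$.

In the padded version, reveal the bits from left to right. The last inequality
then applies to all $n=\ell$ shifts, at distinct steps, and \eqref{eq:chain}
proves the lemma. In the cyclic version, reveal the bits in cyclic order from
a position $z_0$. The inequality applies to the $\ell$ shifts
$z_0,\ldots,z_0+n-m$, so their terms sum to at most $D(\xi\|\omega)$. Sum over
the $n$ choices of $z_0$. Each shift is counted $\ell$ times, and the lemma
follows.

\subsection{Proof of Lemma~\ref{lem:norm}}\label{app:norm}
By continuity and scaling, assume $V>0$ and $\Tr V^p=1$. Put
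$M=\frac1n\sum_z\chi_zv_z$ and $K_z=V^{-1/2}v_zV^{-1/2}$, so that
$-I\le K_z\le I$. Let $q=p/(p-1)$, and let $\tau\ge0$ have $\|\tau\|_q=1$.
Define
\[
\lambda=\Tr\tau V,\qquad\xi=V^{1/2}\tau V^{1/2}/\lambda .
\]
By \eqref{eq:renyi}, $D(\xi\|V^p)\le p\ln(1/\lambda)$. Hence
\[
\Tr\tau M=\frac\lambda n\sum_z\Tr\xi\chi_zK_z
\stackrel{(a)}\le\lambda\,g\bigl(p\ln(1/\lambda)\bigr)\stackrel{(b)}\le c,
\]
where $(a)$ is Lemma~\ref{lem:entropy} for the family $(\theta K_z)$, and
$(b)$ is \eqref{eq:tangent}. Maximizing over $\tau$ shows that the positive
part of $M$ has $p$-norm at most $c$. Replacing $v_z$ by $-v_z$ gives the same
for the negative part. Thus $\|M\|_p^p\le2c^p$.

\subsection{Proof of Lemma~\ref{lem:split}}\label{app:split}
For $t>0$, let $P_t$ project onto the positive eigenspaces of $AA^*-t\omega$,
and let $f(t)=\tr P_t(AA^*-t\omega)\in[0,\|A\|_2^2]$. The projector $P_t$
maximizes this trace, so
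\[
f(t/2)\ge\tr P_t(AA^*-t\omega/2)=f(t)+\tfrac t2\tr P_t\omega .
\]
Sum over the $L$ values $t=2^{-L},\ldots,2^{-2L+1}$. For one of them, $P=P_t$
satisfies $t\tr P\omega\le2\|A\|_2^2/L$. Since $4^{-L}\le t/2$, the third
inequality of the lemma follows.

With $P^\perp=I-P$, we have $P^\perp AA^*P^\perp\le tP^\perp\omega P^\perp$.
Hence $P^\perp A=P^\perp(t\omega)^{1/2}Y$ for some contraction $Y$. Set
$A^\flat=(t\omega)^{1/2}Y$ and $A^\sharp=A-A^\flat$. Then
$A^\flat A^{\flat*}\le t\omega\le2^{-L}\omega$. Moreover,
$A^\sharp-PA=-PA^\flat$, whose squared $2$-norm is at most $t\tr P\omega$. The
last claim follows from the triangle inequality and
$A^\flat=P^\perp A+PA^\flat$.

\subsection{Proof of Lemma~\ref{lem:factor}}\label{app:factor}
Alberti's formula for the fidelity \cite[Sec.~3.2]{Watrous} states that, for
$P,Q\ge0$,
\[
2\|P^{1/2}Q^{1/2}\|_1=\inf_{Y>0}\,(\tr PY+\tr QY^{-1}).
\]
For $P=A^*A$ and $Q=B^*B$, the left side is $2\|AB^*\|_1$. Clipping the
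eigenvalues of $Y$ to $[1/n,n]$ increases each of $Y$ and $Y^{-1}$ by at most
$I/n$. By compactness, there is thus a $Y$ with $I/n\le Y\le nI$ and
\[
\tr PY+\tr QY^{-1}\le2\|AB^*\|_1+(\tr P+\tr Q)/n .
\]
Take $A'=AY^{1/2}$ and $B'=BY^{-1/2}$.

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}
\emph{Step 1: Removing the block.}
Let $N$ be the number of possible values of $a=\al^{(j)}$. Form
$A_z(\al^{<j},w)$ by placing side by side the $N$ matrices
\[
N^{-1/2}\chi_z(a)\,A(\al^{<j},a,w\oplus W_z(a)).
\]
Form $B_z$ from $B$ in the same way, but without the signs. A change of the
uniform variable $w$ in \eqref{eq:rec} gives
\begin{equation}\label{eq:remove}
\Tr F_jAB^*=\frac1n\sum_z\Tr F_{j-1,z}A_zB_z^* .
\end{equation}
We have $A_zA_z^*\le s\sigma_{j-1}$ and $A_zA_z^*\le uI$. For $S>0$, the
inequality $A_zA_z^*\le S$ is equivalent to $A_z^*S^{-1}A_z\le I$. Averaging
the two bounds in this form gives
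\[
A_zA_z^*\le S_A:=2\bigl((s\sigma_{j-1})^{-1}+u^{-1}I\bigr)^{-1}.
\]
Note that $S_A\le2s\sigma_{j-1}$ and $S_A\le2uI$. Define $S_B$ likewise with
$t$ in place of $s$, and let $S=\operatorname{diag}(S_A,S_B)$. These matrices
depend only on $\al^{<j}$. Put
\[
\tau=\begin{pmatrix}A\\B\end{pmatrix}\begin{pmatrix}A\\B\end{pmatrix}^{*}
\le uI,\qquad
\phi=S^{1/(2p)}\tau S^{1/(2p)},\qquad\lambda=\Tr\phi\le(2u)^{1/p}\Tr\tau .
\]
The matrices $\tilde A_z=S_A^{1/(2p)}A_z$ and $\tilde B_z=S_B^{1/(2p)}B_z$
satisfy $\|\tilde A_z\|_2^2+\|\tilde B_z\|_2^2=\lambda$ for every $z$.

\emph{Step 2: Splitting.}
At every point $(\al^{<j},w)$, apply Lemma~\ref{lem:split} to $\tilde A_z$
with the matrix $S_A^{1+1/p}$, and to $\tilde B_z$ with $S_B^{1+1/p}$. Write
the results as $\tilde A_z=A_z^\flat+A_z^\sharp$ and
$\tilde B_z=B_z^\flat+B_z^\sharp$, with projectors $P_z$ and $Q_z$. For
$\omega=4^{-L}S^{1+1/p}$, the lemma gives
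\begin{equation}\label{eq:background}
\Tr\omega\operatorname{diag}(P_z,Q_z)\le\lambda/L .
\end{equation}

\emph{Step 3: The entropy bound.}
At every point, let $U_z=P_zU_zQ_z$ be the partial isometry in the polar
decomposition of $P_z\tilde A_z\tilde B_z^*Q_z$. Let $K_z(\al^{<j},a,w)$ be
the matrix
\[
\begin{pmatrix}0&U_z\\U_z^*&0\end{pmatrix}
\quad\text{evaluated at }(\al^{<j},w\oplus W_z(a)).
\]
This family is predictable with $y=(\al^{<j},w)$. Its squares are projectors
below the corresponding values of $\operatorname{diag}(P_z,Q_z)$. In
particular, $\ln\cosh(\theta K_z)=K_z^2\ln\cosh\theta$.

Put $\xi=\omega+\phi$. Since $\omega$ depends on neither $a$ nor $w$, we have
$\Tr\omega\chi_zK_z=0$. The change of variable of Step 1 and
\eqref{eq:background} now give
\begin{equation}\label{eq:two}
\Tr\xi\chi_zK_z=2\|P_z\tilde A_z\tilde B_z^*Q_z\|_1,\qquad
\Tr\xi K_z^2\le\lambda+\lambda/L .
\end{equation}
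From $\tau\le uI$ and $S\le2uI$, we get $\xi\le2uS^{1/p}$. Therefore
\begin{equation}\label{eq:div}
D(\xi\|\omega)\le D(\xi\|\omega)+D(\omega\|\xi)
=\Tr\phi(\ln\xi-\ln\omega)\le\Tr\phi\ln(2u4^LS^{-1}),
\end{equation}
by the operator monotonicity of the logarithm. It follows that
\begin{align}
\frac2n\sum_z\|P_z\tilde A_z\tilde B_z^*Q_z\|_1
&\stackrel{(a)}\le\frac\lambda L+\Tr\phi\,g\bigl(\ln(2u4^LS^{-1})\bigr)
\nonumber\\
&\stackrel{(b)}\le\frac\lambda L+c\,4^{L/p}(2u)^{1/p}\Tr\tau .\label{eq:high}
\end{align}
Here $(a)$ is Lemma~\ref{lem:entropy} for $(\theta K_z)$, combined with
\eqref{eq:two}, \eqref{eq:div}, and $\ln\cosh\theta\le\theta$. For $(b)$,
apply \eqref{eq:tangent} to each eigenvalue and use
$\Tr\phi S^{-1/p}=\Tr\tau$.

\emph{Step 4: The three pairs.}
We have
\begin{equation}\label{eq:three}
\tilde A_z\tilde B_z^*=A_z^\sharp B_z^{\sharp*}+A_z^\flat\tilde B_z^*
+A_z^\sharp B_z^{\flat*}.
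\end{equation}
By Lemma~\ref{lem:split} and the Cauchy--Schwarz inequality,
\[
2\|A_z^\sharp B_z^{\sharp*}-P_z\tilde A_z\tilde B_z^*Q_z\|_1
\le6\sqrt{2/L}\,\|\tilde A_z\|_2\|\tilde B_z\|_2\le3\sqrt{2/L}\,\lambda .
\]
Apply Lemma~\ref{lem:factor} at every point to write
$A_z^\sharp B_z^{\sharp*}=A_z'(B_z')^*$. Using \eqref{eq:high}, the bound
$\|A_z^\sharp\|_2^2+\|B_z^\sharp\|_2^2\le4\lambda$, and
$3\sqrt{2/L}+1/L\le5/\sqrt L$, we obtain
\begin{equation}\label{eq:mainmass}
\frac1n\sum_z\bigl(\|A_z'\|_2^2+\|B_z'\|_2^2\bigr)\le c'(2u)^{1/p}\Tr\tau .
\end{equation}

For $r=0,1,2$, let $(\bar A,\bar B)$ be $(A_z',B_z')$,
$(A_z^\flat,\tilde B_z)$, and $(A_z^\sharp,B_z^\flat)$, respectively. Define
\[
A_{z,r}=S_A^{-1/(2p)}\bar A,\qquad B_{z,r}=S_B^{-1/(2p)}\bar B .
\]
The identity in the lemma follows from \eqref{eq:remove} and \eqref{eq:three}.
Next,
\[
A_z^\sharp A_z^{\sharp*}\le2\tilde A_z\tilde A_z^*+2A_z^\flat A_z^{\flat*}
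\le4S_A^{1+1/p},
\]
and similarly for $B_z^\sharp$. Hence $A_{z,r}A_{z,r}^*\le s_rS_A$ and
$B_{z,r}B_{z,r}^*\le t_rS_B$, where
\[
(s_0,t_0)=(4n,4n),\qquad(s_1,t_1)=(2^{-L},1),\qquad(s_2,t_2)=(4,2^{-L}).
\]
As $S_A\le2s\sigma_{j-1}$ and $S_B\le2t\sigma_{j-1}$, this proves the
domination claims.

Finally, form $\tau'$ from $(A_{z,r},B_{z,r})$ as $\tau$ was formed from
$(A,B)$. Then
$\tau'\le2\operatorname{diag}(A_{z,r}A_{z,r}^*,B_{z,r}B_{z,r}^*)\le8nS$.
Operator monotonicity gives
\[
\cE(A_{z,r},B_{z,r})=\Tr(\tau')^{1+1/p}\le(8n)^{1/p}\Tr\tau'S^{1/p}
=(8n)^{1/p}\bigl(\|\bar A\|_2^2+\|\bar B\|_2^2\bigr).
\]
For $r=0$, the weight bound follows from \eqref{eq:mainmass}. For $r=1,2$, it
follows from $\|\bar A\|_2^2+\|\bar B\|_2^2\le4\lambda$.

\subsection{Proof of Lemma~\ref{lem:self}}\label{app:self}
Cover $[\rho^k,\sqrt2]$ by at most $J$ intervals of the form
$[s/(1+1/n),s]$. Fix one of them, and let $\Omega$ be the set of blocks $a$
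for which $\sqrt{H(a)}$ lies in it. Put $M=\frac1{ns}\sum_z\chi_zv_z$. The
function $t\mapsto\ln\cosh\sqrt t$ is increasing and concave, so on $\Omega$
we have
\[
\frac1n\sum_z\ln\cosh(\theta v_z/s)\le\ln\cosh\theta .
\]
Let $\xi\ge0$ be supported on $\Omega$, with $\E\xi=1$. Apply
Lemma~\ref{lem:entropy} with $\omega=1$ and $K_z=\pm\theta v_z/s$. Together
with \eqref{eq:tangent} and \eqref{eq:renyi}, it gives
\[
|\E\xi M|\le g(D(\xi\|1))\le c\,\|\xi\|_{p/(p-1)} .
\]
By duality, the positive and negative parts of $\mathbf 1_\Omega M$ each have
$p$-norm at most $c$. Thus $\E\mathbf 1_\Omega|M|^p\le2c^p$. Since
$s/\sqrt H\le1+1/n$ on $\Omega$, summing over the intervals proves the lemma.

\subsection{Proof of Lemma~\ref{lem:lossy}}\label{app:lossy}
Put $t=(1-b)/2$, so that $1-h(t)<x$. The shared coins are an infinite list of
independent uniform strings of length $N$. Draw $R$ from the binomial
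distribution with parameters $N$ and $t$, and find the first entry of the list
at distance exactly $R$ from $y$. Its difference from $y$ is uniform among the
strings of weight $R$, and therefore consists of independent bits of bias $b$.
Store the index of this entry if it is at most $2^{\lfloor xN\rfloor}$, and
store the first index otherwise. Let $\hat y$ be the entry with the stored
index.

Choose $\eta>0$ such that $1-h(t')\le x-\eta$ whenever $|t'-t|\le\eta$. By
Hoeffding's inequality and $\binom NR\ge2^{Nh(R/N)}/(N+1)$, the index is too
large with probability at most
\[
2e^{-2\eta^2N}+\exp\Bigl(-\frac{2^{\eta N-1}}{N+1}\Bigr).
\]
This is at most $e^{-\eta^2N}$ for large $N$.

\end{document}
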